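# Beyond the root-n oracle property: variable selection in censored linear regression with irregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson (2008) gave a root-$n$ oracle property for penalized weighted log-rank statistics with a fixed number of bounded predictors and a smooth error density. We describe a procedure that uses many such statistics at once, and we measure its error by an explicit Hellinger information for censored data. Let $s$ of the $d$ coefficients be nonzero. For every log-concave error density and every piecewise log-polynomial hazard, this error is $O[\{s\log(nd)+\log^2n\}\log n/n]$. Censoring is conditionally independent of the response, and the joint law of predictors and censoring times is otherwise arbitrary. No procedure valid for all error laws can resolve information below order $1/n$. For bounded $s$ and polynomially large $d$, estimation and selection are therefore optimal up to a factor $\log^3n$ in the sample size. The resulting rates can be faster than root-$n$, with exponents that depend on the censoring. For fixed $d$ and nondegenerate, square-integrable predictors, sparsity and root-$n$ consistency hold for every error distribution, and the usual normal limit is retained under finite Fisher information. The procedure is combinatorial, and we give no efficient algorithm.

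KEY WORDS: Accelerated failure time model; Adaptive estimation; Hellinger distance; Non-regular model; Rank regression; Survival analysis.

## 1 Introduction

Many studies of failure times record a long list of prognostic variables, of which few are thought to matter. How small an effect can be detected depends on the shape of the failure time distribution and on which subjects remain under observation where that shape is informative. Neither is usually known in advance. This paper asks whether one procedure can nearly reach the limit that they impose.

We work with the linear model
$$Y_i=\beta_0^TX_i+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$
where $X_i\in\mathbb R^d$. We observe $X_i$, $Z_i=\min(Y_i,C_i)$ and $\Delta_i=I(Y_i\le C_i)$, with $C_i\in(-\infty,\infty]$. Throughout, the triples $(X_i,C_i,\epsilon_i)$ are independent and identically distributed, and $\epsilon_i$ is independent of $(X_i,C_i)$ with unknown distribution function $F$. The set $\mathcal A=\{j:\beta_{0j}\ne0\}$ of important variables has size $s\ge1$. Earlier work falls into two groups.

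The first concerns censored data in regular models. Building on Tsiatis (1990) and Ying (1993), Johnson (2008, Theorem 1) obtained a root-$n$ consistent, sparse and asymptotically normal solution of a penalized weighted log-rank equation. His conditions include fixed $d$, bounded predictors, a density with bounded second derivative, and truncation of the time axis. Related methods are due to Johnson, Lin and Zeng (2008), Cai, Huang and Tian (2009), Xu, Leng and Ying (2010) and Seon et al. (2026). Ding and Nan (2011) treat efficient estimation. The benchmark in this literature is the rate $n^{-1/2}$. Yet a hazard with a change point, as in the piecewise exponential model, permits the rate $n^{-1}$ when $F$ is known (Ibragimov and Has'minskii, 1981).

The second group attains such faster rates without knowing $F$, for uncensored data with symmetric errors. Kao, Xu and Zhang (2024) exploit irregular endpoints. Compton and Valiant (2025) reach the Hellinger modulus of Donoho and Liu (1991), up to logarithms, for the location of a mixture of symmetric log-concave laws. Wang and Gao (2026) remove the logarithms for a symmetric log-concave law, and Compton and Schramm (2026) treat linear regression. In these results the benchmark is a functional of $F$. Under censoring it must also reflect how the risk set changes over time.

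Here we identify that benchmark. We attain it, up to logarithms and a factor $s\log d$, for every joint law of $(X,C)$ when the density is log-concave or the log-hazard is piecewise polynomial. To our knowledge, no such result has been published for right-censored regression. Our estimator is a new one. It also has the sparsity and root-$n$ consistency of Johnson's theorem with no condition on $F$. Section 2 describes the method, Section 3 states its properties, and Section 4 gives two examples. Proofs are in the appendices.

## 2 Methods

Let $e_i(b)=Z_i-b^TX_i$. Write $\|b\|$ for the Euclidean norm and $\|b\|_0$ for the number of nonzero entries. Assume $n\ge8$.

### 2.1 Weighted log-rank statistics with pairwise scores

A weighted log-rank statistic compares each failing subject $i$ with each subject $j$ at risk through $X_i-X_j$. We replace this difference by a bounded contrast between two working hazards.

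Let $\mathcal L_K$ be the piecewise polynomials on $\mathbb R$ with $K$ coefficients in total. The knots are free, continuity is not required, and each knot belongs to the piece on its left. For $\ell\in\mathcal L_K$ put
$$r_\ell(u,u')=\frac{e^{\ell(u)}-e^{\ell(u')}}{e^{\ell(u)}+e^{\ell(u')}}=\tanh\frac{\ell(u)-\ell(u')}2 .$$
Let $\Psi_{q,K}$ consist of the scores
$$\psi(t,x,x')=\theta\,r_\ell(t+h^Tx,\;t+h^Tx'),\qquad \|h\|_0\le q,\quad \ell\in\mathcal L_K,\quad \theta\in\{\tfrac13,\tfrac14,\ldots,\tfrac1n\},\tag{2}$$
each rounded toward zero to a multiple of $1/n$. Every score is antisymmetric in $(x,x')$.

Subject $i$ is seen to fail before subject $j$ when
$$D_{ij}(b)=\Delta_i\,I\{e_i(b)<e_j(b),\ \text{ or }\ e_i(b)=e_j(b)\text{ and }\Delta_j=0\}$$
equals one. Let $N_i=\#\{l:e_l(b)<e_i(b)\}$ and $\psi_{ij}=\psi\{e_i(b),X_i,X_j\}$. For $B=2,\ldots,n$ define
$$T_B(b,\psi)=\Big\lfloor\frac nB\Big\rfloor\binom nB^{-1}\sum_{i\ne j}\binom{N_i}{B-2}D_{ij}(b)\Big(\psi_{ij}-\frac12\psi_{ij}^2\Big).\tag{3}$$
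The choice $B=2$ gives Gehan's weight. Larger $B$ stresses later failures, as do the weights of Fleming and Harrington (1991). The quadratic term offsets the variance of the linear term.

### 2.2 Penalization and selection

Define the penalty $p(q,K)=q\log d+22(q+K)\log n$ and the region
$$\mathcal C=\{b:\ T_B(b,\psi)\le p(q,K)\ \text{ for all }2\le B\le n,\ q\ge1,\ 1\le K\le n,\ \psi\in\Psi_{q,K}\}.$$
The estimator is constructed as follows.

1. Let $\widehat{\mathcal A}$ be the support of a point of $\mathcal C$ with the fewest nonzero entries.
2. Compute a pilot estimate $\tilde\beta(\widehat{\mathcal A})$ that vanishes outside $\widehat{\mathcal A}$.
3. Among the points of $\mathcal C$ that vanish outside $\widehat{\mathcal A}$, let $\hat\beta$ be one whose distance to the pilot is within $1/n$ of the infimum.

If $\mathcal C$ is empty, set $\hat\beta=0$ and $\widehat{\mathcal A}=\emptyset$. Any weighted log-rank estimator may serve as the pilot. The *Gehan pilot* minimizes $\sum_{i\ne j}\Delta_i\{e_j(b)-e_i(b)\}_+$.

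*Remark 1.* Several ingredients are borrowed. Retaining the parameters that pass a family of tests is the strategy of Compton and Valiant (2025). Penalized suprema of tests appear in Dümbgen and Spokoiny (2001), and bounded likelihood contrasts in Baraud, Birgé and Sart (2017).

## 3 Asymptotic Results

Let $S=1-F$. When $F$ has a density $f$, let $\lambda=f/S$ be its hazard, set to zero where $S=0$. For a candidate $b$, write
$$R_i(t)=I\{e_i(b)\ge t\},\qquad \pi(t)=ER_1(t),\qquad \lambda_i(t)=\lambda\{t+(b-\beta_0)^TX_i\}.$$
If $b$ is correct, all subjects at risk share one hazard. We therefore define the information against $b$ as
$$\mathcal I(b)=\int J(t)\,dt,\qquad J(t)=\pi(t)\,\mathrm{var}\{\lambda_1(t)^{1/2}\mid R_1(t)=1\},\tag{4}$$
with $J=0$ where $\pi=0$. The information available for selection is
$$\Gamma=\inf\{\mathcal I(b):\ \|b\|_0\le s,\ \operatorname{supp}(b)\ne\mathcal A\}.$$

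We also need to measure how well the scores imitate the true contrast $r(u,u')=\{\lambda(u)-\lambda(u')\}/\{\lambda(u)+\lambda(u')\}$, where $0/0=0$. Let $a_K(F)$ be the infimum of $\int_{S>0}\rho S\,du$ over $\ell\in\mathcal L_K$ and measurable $\rho:\mathbb R\to[0,\infty]$ such that, at all $(u,u')$,
$$\{\lambda(u)+\lambda(u')\}\{(r_\ell-r)^2-r^2/2\}\le\rho(u)+\rho(u').\tag{5}$$
With $A$ a sufficiently large absolute constant, put
$$\delta_n=A\log n\ \min_{1\le K\le n}\Big\{\frac{s\log(nd)+K\log n}{n}+a_K(F)\Big\}.$$

Our main result places no condition on the law of $(X,C)$.

**Theorem 1.** *For every $F$, $\mathrm{pr}(\beta_0\in\mathcal C)\ge1-1/n$. If $F$ has a density, the following results hold.*

*(i) With probability at least $1-2/n$, we have $\hat\beta\in\mathcal C$ and $\|\hat\beta\|_0\le s$, and every $b\in\mathcal C$ with $\|b\|_0\le s$ satisfies $\mathcal I(b)\le\delta_n$.*

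*(ii) If $\Gamma>\delta_n$, then $\mathrm{pr}(\widehat{\mathcal A}=\mathcal A)\ge1-2/n$.*

*(iii) If $f$ is log-concave, then for an absolute constant $A'$,*
$$\delta_n\le A'\{s\log(nd)+\log^2n\}\log n/n.$$
*If, on each of finitely many intervals covering $\mathbb R$, $\lambda$ is zero or the exponential of a polynomial, then $a_K(F)=0$. Here $K$ is the total number of coefficients, counting two for each interval where $\lambda=0$.*

*Remark 2.* Inequality (5) tolerates a constant relative error in the contrast, so the hazard need not be estimated accurately. A bound obtained by estimating a log-concave density would involve its minimax squared Hellinger risk, which is of order $n^{-4/5}$ (Kim and Samworth, 2016).

The next theorem shows that (4) is the right benchmark for each law of $(X,C)$ separately.

**Theorem 2.** *Let $F$ have a density and let $n\mathcal I(b)\le1/200$. There is an error distribution $F'$ with a density such that the laws of the sample under $(\beta_0,F)$ and $(b,F')$, with the same law of $(X,C)$, are within $1/4$ in total variation. Consequently:*

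*(i) Any confidence region with coverage $0.95$ for all coefficients and error densities contains $b$ with probability at least $0.7$ under $(\beta_0,F)$.*

*(ii) If $n\Gamma<1/200$, there is a pair $(b,F')$ with $\|b\|_0\le s$ such that every selection rule errs with probability at least $3/8$ under $(\beta_0,F)$ or under $(b,F')$.*

For the error laws in Theorem 1(iii), bounded $s$ and $d\le n^{O(1)}$, the two theorems differ by a factor $O(\log^3n)$. The alternative $F'$ ranges over the semiparametric model and need not be log-concave.

We now turn to Euclidean error. Conditions R1–R3 are listed in Appendix 1. Condition R1 says that the predictors are nondegenerate among subjects followed to some residual time $\tau$.

**Theorem 3.** *Let $F$ be arbitrary and assume R1, with constants $\tau$ and $\kappa$. There is a constant $M$, depending only on $(F,\tau,\kappa)$, such that the following results hold when $x_n=s\log(nd)/n\le1/M$.*

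*(i) With probability at least $1-2/n$, $\|\hat\beta-\beta_0\|\le\omega_n$, where*
$$\omega_n=\begin{cases}Mx_n^{1/2}&\text{for every }F,\\ Mx_n&\text{if the hazard has a jump as in R2},\\ 0&\text{if }F\text{ has an atom in }(-\infty,\tau].\end{cases}$$

*(ii) If $\min_{j\in\mathcal A}|\beta_{0j}|>\omega_n$, then $\mathrm{pr}(\widehat{\mathcal A}=\mathcal A)\ge1-2/n$.*

*(iii) Let $n\to\infty$ with $F,\tau,\kappa,s$ and the law of $(X_{\mathcal A},C-\beta_0^TX)$ fixed. Suppose $E\|X_{\mathcal A}\|^2<\infty$ and $\mathrm{pr}(\widehat{\mathcal A}=\mathcal A)\to1$. With the Gehan pilot, $\hat\beta-\beta_0=O_p(n^{-1/2})$ for every $F$. Under R3, for any pilot with $\tilde\beta(\mathcal A)-\beta_0=O_p(n^{-1/2})$,*
$$n^{1/2}\|\hat\beta-\tilde\beta(\mathcal A)\|\to_p0 .$$

*Remark 3.* Johnson's nonsingularity condition A8 implies R1; see Appendix 1. Theorem 3 thus gives sparsity and root-$n$ consistency without smoothness, bounded predictors or truncation of the statistic. With fixed nonzero coefficients it allows $\log d=o(n)$. Under R3, $\hat\beta_{\mathcal A}$ inherits the limit law of the oracle weighted log-rank estimator, which is $N(0,A_{W11}^{-1}B_{W11}A_{W11}^{-1})$ in Johnson's notation. Condition R3, finite Fisher information, is not implied by his conditions. Some restriction is needed for a normal limit, because the rate in (i) can be faster than $n^{-1/2}$.

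## 4 Examples

Write $\xi=C-\beta_0^TX$ for the residual censoring time. The symbol $\asymp$ means equality up to positive constant factors.

*Example 1: censoring determines the exponent.* Let $X$ equal $0$ or $1$ with equal probability, and let the baseline lifetime $e^\epsilon$ be uniform on $(0,1)$. Then $f$ is log-concave and $\lambda(u)=(e^{-u}-1)^{-1}$ for $u<0$. Let $\xi$ be independent of $X$ with survival function $S^\gamma$. The proportion of uncensored observations is $\alpha=1/(1+\gamma)$.

If $\pi_0$ and $\pi_1$ are the two groups' contributions to $\pi$, then $J$ is $\pi_0\pi_1/(\pi_0+\pi_1)$ times the squared difference of their root hazards. With $w=|b-\beta_0|$, this gives
$$\mathcal I(b)\asymp\int_0^\infty(1-e^{-y})^{1+\gamma}\{(e^y-1)^{-1/2}-(e^{y+w}-1)^{-1/2}\}^2\,dy .$$
The integral increases with $w$. For $w\le1$, its integrand is of order $y^\gamma w^2/(y+w)^2$ on $(0,1]$ and of order $w^2e^{-y}$ beyond. Hence $\mathcal I(b)\asymp w^{1+\gamma}$ if $\gamma<1$, and $\mathcal I(b)\asymp w^2$ if $\gamma>1$.

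When $\alpha>1/2$, Theorem 1 gives
$$|\hat\beta-\beta_0|=O_p\{(\log^3n/n)^{\alpha}\},$$
and Theorem 2 gives the lower rate $n^{-\alpha}$. The optimal exponent is the proportion of uncensored observations. When $\alpha<1/2$, it is $1/2$. By contrast, even without censoring, Gehan's estimator here is the Hodges–Lehmann (1963) estimator and converges at rate $n^{-1/2}$.

*Example 2: coefficients have different rates.* Let $X$ have two independent Bernoulli$(1/2)$ coordinates, both important. Let $e^\epsilon$ be piecewise exponential with one change point $e^{t_0}$. Fix $\tau_0<t_0<\tau_1$. Set $\xi=\tau_1$ when the second coordinate is $0$, and $\xi=\tau_0$ otherwise.

For small $h=b-\beta_0$, the risk set contains subjects on both sides of the change point for a time $|h_1|$, during which $J\asymp1$. The remaining times contribute order $\|h\|^2$. Thus $\mathcal I(b)\asymp|h_1|+h_2^2$. With the Gehan pilot, Theorems 1 and 3 give errors $O_p(\log^2n/n)$ for the first coefficient and $O_p(n^{-1/2})$ for the second. The lower rates from Theorem 2 are $n^{-1}$ and $n^{-1/2}$.

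## 5 Remarks

The information (4) governs both estimation and selection, and one procedure nearly attains it without knowing $s$, $F$ or the censoring mechanism. Three limitations remain. The procedure searches over subsets and scores, and its penalty constants are conservative. The lower bound compares two points, so it does not show that the logarithms or the factor $s\log d$ are necessary for each law. Finally, Theorem 1 is sharp only when $a_K(F)$ becomes small quickly. The impossibility result of Compton and Valiant (2025) for symmetric unimodal location families suggests that some restriction of this kind is needed.

## Appendix 1

### Regularity Conditions

These conditions are used only in Theorem 3. Let $\xi_i=C_i-\beta_0^TX_i$.

**R1.** There are $\tau\in\mathbb R$ with $F(\tau)>0$ and $\kappa\in(0,1]$ such that, whenever $\|h\|_0\le2s$,
$$\mathrm{pr}\{h^T(X_1-X_2)\ge\kappa\|h\|,\ \min(\xi_1,\xi_2)\ge\tau\}\ge\kappa .$$

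**R2.** $F$ has a density, and $\lambda$ has finite, unequal one-sided limits at some $t_0<\tau$ with $S(t_0)>0$. Also, $E\{h^T(X_1-X_2)\}^2\le\|h\|^2/\kappa$ whenever $\|h\|_0\le2s$.

**R3.** $F$ has an absolutely continuous density with $\int f'^2/f<\infty$.

For a fixed law in fixed dimension, R1 holds if there is a $\tau$ with $F(\tau)>0$ such that no $h^TX$, $h\ne0$, is almost surely constant on $\{\xi\ge\tau\}$. Indeed, the sets of unit vectors satisfying
$$\mathrm{pr}\{h^T(X_1-X_2)>\kappa,\ \min(\xi_1,\xi_2)\ge\tau\}>\kappa$$
are open and increase to the whole sphere as $\kappa\downarrow0$, so compactness applies.

If no such $\tau$ exists, the nested subspaces $\{h:h^TX\text{ is constant on }\{\xi\ge\tau\}\}$, $F(\tau)>0$, share a nonzero vector. That vector annihilates the risk-set covariance at every failure time. Johnson's slope matrix is then singular, contrary to his A8.

## Appendix 2

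### Proof of Theorem 1

All suprema below are of jointly Borel functions over Euclidean parameter sets, and so are measurable after completion. The choices defining $\hat\beta$ are taken to be measurable.

With $V_i=Y_i-b^TX_i$, checking the cases $\Delta_j=0$ and $\Delta_j=1$ gives
$$D_{ij}(b)=I\{V_i<V_j,\ V_i\le\min(C_i-b^TX_i,\ C_j-b^TX_j)\}.\tag{A.1}$$
For a block $G$ of $B$ subjects, define
$$\phi_G=\sum_{i\ne j\in G}D_{ij}(b)\,\psi_{ij}\,I\{e_l(b)<e_i(b)\text{ for all }l\in G\setminus\{i,j\}\}.$$
At most one term is nonzero, since it must involve the two largest residuals and $D_{ij}D_{ji}=0$. Hence $T_B$ is $m=\lfloor n/B\rfloor$ times the average of $\phi_G-\phi_G^2/2$ over all blocks. As in Hoeffding (1963), $T_B$ is also the average, over permutations of the sample, of
$$\sum_{k=1}^m(\phi_k-\phi_k^2/2),\tag{A.2}$$
where $\phi_1,\ldots,\phi_m$ come from consecutive disjoint blocks.

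Put $N(q,K)=d^qn^{9q+20K}$. Then
$$\sum_{B=2}^n\sum_{q,K\ge1}N(q,K)e^{-p(q,K)}\le n\sum_{q,K\ge1}n^{-13q-2K}\le1/n.\tag{A.3}$$

**Lemma 1.** *Fix at most $2n$ observations, divided into blocks. As $\psi$ ranges over $\Psi_{q,K}$ and $b$ over $\|b\|_0\le q'$, the vector $(\phi_k)_k$ takes at most $N(q+q',K)$ values. At up to $n$ fixed arguments, the scores in $\Psi_{q,K}$ give at most $N(q,K)$ vectors.*

*Proof.* We use Warren's bound in the form of Goldberg and Jerrum (1995). If $k\ge\nu$, then $k$ polynomials of degree at most $D$ in $\nu$ real variables realize at most $(8eDk/\nu)^\nu$ sign vectors in $\{-,0,+\}^k$. In particular, $(8eDk)^\nu$ is a bound for all $k\ge1$.

Fix $\theta$, the numbers of coefficients in the pieces, and sets containing the supports of $b$ and $h$. There are at most $n2^Kd^{q+q'}$ choices. At most $q+q'+2K$ real parameters remain, including the knots. Let $u_{ij}=e_i(b)+h^TX_j$. The vector $(\phi_k)_k$ is determined by the signs of:

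- the differences $e_i(b)-e_j(b)$;
- each $u_{ij}$ minus each knot;
- $P(u_{ii})-\tilde P(u_{ij})-z$, where $P,\tilde P$ are pieces of $\ell$ and $z$ is one of the at most $n$ jump points of the rounded function $\theta\tanh(\cdot/2)$.

These are at most $4n^2(1+K+nK^2)\le12n^5$ polynomials of degree at most $n$. Since $96en^6\le n^9$ and $n2^K\le n^{2K}$, the first claim follows. The second is the same count without $b$. ∎

**Lemma 2.** $\mathrm{pr}(\beta_0\in\mathcal C)\ge1-1/n$.

*Proof.* Take $b=\beta_0$. For $i<j$ in a block, let
$$t_{ij}=\min(\epsilon_i,\epsilon_j,\xi_i,\xi_j),\qquad\sigma_{ij}=D_{ij}-D_{ji}.$$
Let $E_{ij}$ be the event that all other residuals in the block are below $t_{ij}$. These events are disjoint. By antisymmetry, $\phi=\sigma_{ij}\psi(t_{ij},X_i,X_j)$ on $E_{ij}$, and $\phi=0$ off their union.

Exchanging $\epsilon_i$ and $\epsilon_j$ preserves the joint law, $E_{ij}$ and $t_{ij}$. By (A.1), it reverses $\sigma_{ij}$. Condition, in each block, on which event occurs and on the corresponding $(t_{ij},X_i,X_j,|\sigma_{ij}|)$. The nonzero signs are then independent and symmetric.

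Since $e^{-y^2/2}\cosh y\le1$, Lemma 1 shows that the supremum over $\Psi_{q,K}$ of the exponential of (A.2) has mean at most $N(q,K)$. Jensen's inequality over permutations gives
$$E\exp\Big\{\sup_{\psi\in\Psi_{q,K}}T_B(\beta_0,\psi)\Big\}\le N(q,K).$$
Markov's inequality and (A.3) complete the proof. ∎

**Lemma 3.** *With probability at least $1-1/n$, for all $B$, $K\le n$, $\|b\|_0\le s$ and $\psi\in\Psi_{2s,K}$,*
$$T_B(b,\psi)\ge mE(\phi-\tfrac32\phi^2)-8p(3s,K).$$

*Proof.* We use symmetrization with a quadratic offset (cf. Liang, Rakhlin and Sridharan, 2015). Let $\phi'_k$ be computed from independent copies of the blocks. Put $\zeta=\phi-\phi^2$ and $y_k=(\zeta'_k-\zeta_k)/8$. Exchanging block $k$ with its copy reverses $y_k$. Conditioning on the unordered pairs of blocks and applying Lemma 1 as before,
$$E\sup_{b,\psi}\exp\Big\{\sum_k(y_k-y_k^2/2)\Big\}\le N(3s,K).$$
Because $|\zeta|\le2|\phi|$,
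$$8(y_k-y_k^2/2)\ge(\phi'_k-\tfrac32\phi_k'^2)-(\phi_k-\tfrac12\phi_k^2).$$
Jensen's inequality over the copies, and then over permutations, yields
$$E\exp\Big[\tfrac18\sup_{b,\psi}\{mE(\phi-\tfrac32\phi^2)-T_B(b,\psi)\}\Big]\le N(3s,K).$$
Apply Markov's inequality and (A.3). ∎

**Parts (i) and (ii).** Let $\mathcal E$ be the intersection of the events in Lemmas 2 and 3. It has probability at least $1-2/n$. On $\mathcal E$, $\hat\beta\in\mathcal C$ and $\|\hat\beta\|_0\le s$. Fix any $b\in\mathcal C$ with $\|b\|_0\le s$. Expectations below treat $b$ as fixed.

For $\psi\in\Psi_{2s,K}$, Lemma 3 gives $mE(\phi-\frac32\phi^2)\le9p(3s,K)$. Removing the rounding in (2) changes the left side by at most $2m/n\le1$. A block has $B(B-1)$ ordered pairs, and $mB\ge n/2$. Therefore, for the unrounded scores,
$$(B-1)\,E\Big[D_{12}\{1-\pi(e_1)\}^{B-2}\big(\psi_{12}-\tfrac32\psi_{12}^2\big)\Big]\le\frac{20\,p(3s,K)}n.\tag{A.4}$$
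This holds for every $F$.

Suppose now that $F$ has a density. Given $(X_1,C_1)$, an uncensored residual has subdensity $E\{R_1(t)\mid X_1,C_1\}\lambda_1(t)$. Symmetrizing in subjects 1 and 2, the left side of (A.4) equals
$$\frac{B-1}2\int(1-\pi)^{B-2}E\Big[R_1R_2\big\{(\lambda_1-\lambda_2)\psi-\tfrac32(\lambda_1+\lambda_2)\psi^2\big\}\Big]dt,\tag{A.5}$$
where $\psi=\psi(t,X_1,X_2)$.

Choose $h=b-\beta_0$, $\theta=1/3$, and $(\ell,\rho)$ satisfying (5) with $\int\rho S<\infty$. Write $\rho_i=\rho(t+h^TX_i)$. The expression in braces is
$$\tfrac16(\lambda_1+\lambda_2)\{r^2-(r_\ell-r)^2\}\ \ge\ \tfrac1{12}(\lambda_1^{1/2}-\lambda_2^{1/2})^2-\tfrac16(\rho_1+\rho_2),$$
because $(\lambda_1+\lambda_2)r^2\ge(\lambda_1^{1/2}-\lambda_2^{1/2})^2$. Moreover,
$$E\{R_1R_2(\lambda_1^{1/2}-\lambda_2^{1/2})^2\}=2\pi J,\qquad\int E(R_1\rho_1)\,dt\le\int\rho S\,du.$$
The function $w_B(\pi)=(B-1)\pi(1-\pi)^{B-2}$ is a binomial probability and so is at most one. Taking the infimum over $(\ell,\rho)$ gives
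$$\int w_B\{\pi(t)\}J(t)\,dt\le\frac{240\,p(3s,K)}n+2a_K(F).\tag{A.6}$$

If $B=2^j+1$ and $2^{-j-1}<\pi\le2^{-j}$, then $w_B(\pi)\ge1/(2e)$. The values $0\le j\le\log_2(n-1)$ cover all $\pi>1/n$. For the remaining times,
$$\int_{\pi\le1/n}J\,dt\le\int_{\pi\le1/n}E(R_1\lambda_1)\,dt\le\mathrm{pr}\{\pi(e_1)\le1/n\}\le1/n.$$
Summing (A.6) over these $B$ proves (i). If $\Gamma>\delta_n$, then on $\mathcal E$ every $s$-sparse point of $\mathcal C$ has support $\mathcal A$. This proves (ii).

**Part (iii), log-concave densities.** Let $\varphi=\log f$ and $f^*=\sup f$, and use right derivatives. In the interior of the support,
$$(\log\lambda)'=g/S,\qquad g=S\varphi'+f.$$
The function $g$ is nonincreasing, because $dg=S\,d\varphi'\le0$. It is nonnegative, because the tangent bound for $\varphi$ gives $S\le f/|\varphi'|$ wherever $\varphi'<0$. Thus, taking $f=0$ at the endpoints of its support, $\lambda$ is nondecreasing on $\{S>0\}$.

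Let $u_-=F^{-1}(1/n)$ and $u_+=F^{-1}(1-1/n)$. The tangent bound at $u_-$ gives $\varphi'(u_-)\le nf(u_-)$. Hence $g\le2nf^*$ on $[u_-,u_+]$. The function $f\circ F^{-1}$ has derivative $\varphi'\circ F^{-1}$ and so is concave. It follows that $f\ge f^*/n$ on $[u_-,u_+]$, and therefore $u_+-u_-\le n/f^*$.

As $g$ and $S$ are monotone, $(u_-,u_+]$ splits into $O(\log n)$ intervals of two kinds. In the interior of one of the first kind, $g\le f^*/n^3$. In the interior of one of the second kind, $g$ and $S$ each vary by a factor of at most $\sqrt2$. Let $\ell$ be continuous and piecewise linear on $(u_-,u_+]$, with slope zero on the first kind and slope $\inf(g/S)$ on the second. Then, almost everywhere,
$$\tfrac12(\log\lambda)'-f^*/n^2\le\ell'\le(\log\lambda)'.$$
Set $\ell=\ell(u_-+)-10$ on $(-\infty,u_-]$, and let $\ell$ be constant beyond $u_+$. Take $\rho=\lambda/n^2$ on $(u_-,u_+]$, $\rho=40\lambda$ elsewhere on $\{S>0\}$, and $\rho=\infty$ on $\{S=0\}$. By symmetry it suffices to verify (5) for $u'<u$ with $S(u)>0$.

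- *Both points lie in $(u_-,u_+]$.* With $z=\log\{\lambda(u)/\lambda(u')\}$, we have $z/2-1/n\le\ell(u)-\ell(u')\le z$. Since $\tanh$ is 1-Lipschitz and concave on $[0,\infty)$, this gives $r/2-1/(2n)\le r_\ell\le r$. Hence $(r_\ell-r)^2\le r^2/2+n^{-2}$.
- *The point $u$ lies outside $(u_-,u_+]$.* The left side of (5) is at most $8\lambda(u)\le\rho(u)$.
- *We have $u'\le u_-<u\le u_+$.* If $\lambda(u)\le9\lambda(u')$, the left side is at most $40\lambda(u')=\rho(u')$. Otherwise $r$ and $r_\ell$ both lie in $[0.8,1]$, and the left side is negative.

Thus $a_K(F)\le81/n$ for some $K=O(\log n)$, with absolute constants. For the finitely many $n$ where this $K$ may exceed $n$, use $a_1(F)\le1/2$, which follows from $\ell=0$ and $\rho=\lambda/2$.

**Part (iii), piecewise log-polynomial hazards.** Let $\vartheta$ and $\tilde\vartheta$ be the polar angles of
$$z=(\lambda(u)^{1/2},\lambda(u')^{1/2}),\qquad\tilde z=(e^{\ell(u)/2},e^{\ell(u')/2}).$$
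The case $z=0$ is trivial. Otherwise $r=\cos2\vartheta$ and $r_\ell=\cos2\tilde\vartheta$, so
$$\|z\|\,|r-r_\ell|\le2\|z\|\,|\sin(\vartheta-\tilde\vartheta)|\le2\|z-\tilde z\|.$$
Hence (5) always holds with $\rho=4(\lambda^{1/2}-e^{\ell/2})^2$. Take $\ell=\log\lambda$ on the positive pieces and $\ell(u)=u-k$ on the zero pieces. The latter are bounded above because $F$ is a proper distribution. Letting $k\to\infty$ gives $a_K(F)=0$. ∎

## Appendix 3

### Proof of Theorem 2

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We first prove an elementary version of the Hellinger-process bounds in Jacod and Shiryaev (2003).

Take two absolutely continuous laws with hazards $\nu,\mu$ and survival functions $S_\nu,S_\mu$, both censored at $c\le\infty$. Their Hellinger affinity is
$$\int_{-\infty}^c(\nu\mu S_\nu S_\mu)^{1/2}dt+(S_\nu S_\mu)^{1/2}(c).$$
The derivative of $(S_\nu S_\mu)^{1/2}$ is $-\frac12(\nu+\mu)(S_\nu S_\mu)^{1/2}$. So the squared Hellinger distance is
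$$H_c^2=\int_{-\infty}^c(\nu^{1/2}-\mu^{1/2})^2(S_\nu S_\mu)^{1/2}dt.$$
Let $t_1=\inf\{t:S_\mu(t)>4S_\nu(t)\}$. Up to $t_1$ we have $(S_\nu S_\mu)^{1/2}\le2S_\nu$. If $t_1<c$, then $S_\mu(t_1)=4S_\nu(t_1)$, and the integral beyond $t_1$ is at most
$$2(S_\nu S_\mu)^{1/2}(t_1)=4\{S_\mu(t_1)^{1/2}-S_\nu(t_1)^{1/2}\}^2\le4H_{t_1}^2.$$
In either case,
$$H_c^2\le10\int_{-\infty}^c(\nu^{1/2}-\mu^{1/2})^2S_\nu\,dt.\tag{A.7}$$

Now put $\mu_0(t)^{1/2}=E\{\lambda_1(t)^{1/2}\mid R_1(t)=1\}$ where $\pi(t)>0$, and $\mu_0=0$ elsewhere. Then $\int\pi\mu_0\le\int E(R_1\lambda_1)\le1$. So $\int_{-\infty}^t\mu_0$ is finite whenever $\pi(t)>0$, and it is continuous as a map into $[0,\infty]$.

Given $\eta>0$, let $\mu_1$ be the indicator of infinitely many disjoint unit intervals, placed so far to the right that $\int\pi\mu_1\le\eta$. This is possible because $\pi(t)\to0$. Then $\mu=\mu_0+\mu_1$ defines a proper absolutely continuous law $F'(t)=1-\exp(-\int_{-\infty}^t\mu)$, and
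$$E\{R_1(\lambda_1^{1/2}-\mu^{1/2})^2\}=J+\pi(\mu^{1/2}-\mu_0^{1/2})^2\le J+\pi\mu_1.$$

Given $(X_1,C_1)$, the variable $Y_1-b^TX_1$ has hazard $\lambda_1$ under $(\beta_0,F)$ and hazard $\mu$ under $(b,F')$. Apply (A.7) with $c=C_1-b^TX_1$ and average over $(X_1,C_1)$. The laws of one observation satisfy $H^2\le10\{\mathcal I(b)+\eta\}$.

The total variation distance between the samples is at most $(nH^2)^{1/2}$, which is below $1/4$ for small $\eta$. Part (i) follows directly. For (ii), choose an $s$-sparse $b$ with support different from $\mathcal A$ and $n\mathcal I(b)\le1/200$. The two error probabilities then sum to at least $3/4$. ∎

## Appendix 4

### Proof of Theorem 3

Constants $c_1,c_2,\ldots$ are positive and depend only on $(F,\tau,\kappa)$. Define
$$Q(\delta)=\mathrm{pr}\{|\epsilon_1-\epsilon_2|<\delta,\ \max(\epsilon_1,\epsilon_2)\le\tau\}.$$
Cut a bounded subinterval of $(-\infty,\tau]$ of positive mass into pieces shorter than $\delta$. The Cauchy–Schwarz inequality gives $Q(\delta)\ge c_1\min(\delta,1)$. If $F$ has an atom in $(-\infty,\tau]$, then $\inf_{\delta>0}Q(\delta)>0$.

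**Parts (i) and (ii).** Work on $\mathcal E$ and suppose $h=\hat\beta-\beta_0\ne0$. Put $v=h^T(X_1-X_2)$, where expectations again treat $h$ as fixed. Let $x=20p(3s,2)/n$, so that $x\asymp x_n$.

In (A.4), take $B=K=2$ and $\ell(u)=ku$, and let $k\to\infty$. This gives
$$\theta\,E\{(D_{12}-D_{21})I(v>0)\}\le x+\tfrac32\theta^2.$$
Condition on the predictors and censoring times, with $v>0$, and put $c=\min(\xi_1,\xi_2+v)$. By (A.1), and exchangeability of the errors in the second formula,
$$ED_{12}=\mathrm{pr}(\epsilon_1<\epsilon_2+v,\ \epsilon_1\le c),\qquad ED_{21}=\mathrm{pr}(\epsilon_1+v<\epsilon_2,\ \epsilon_1+v\le c).$$
The second event is contained in the first. Their difference has probability at least $Q(v)$ when $c\ge\tau$. For large $M$, the value $\theta=1/\lceil x^{-1/2}\rceil$ is admissible in (2), and R1 gives
$$\kappa Q(\kappa\|h\|)\le4x^{1/2}.$$
For small $x$ this implies $\|h\|\le c_2x^{1/2}$. If there is an atom, it is impossible, and so $h=0$.

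Assume R2 and let $r_0=\{\lambda(t_0+)-\lambda(t_0-)\}/\{\lambda(t_0+)+\lambda(t_0-)\}$. Choose $\theta=1/3$ and the step function $\ell\in\mathcal L_2$ for which $r_\ell(u,u')=r_0/2$ when $u'\le t_0<u$. The braces in (A.5) vanish unless the two arguments straddle $t_0$. As straddling arguments approach $t_0$, the braces tend to
$$\{\lambda(t_0+)+\lambda(t_0-)\}r_0^2/8>0.$$
Choose $\eta>0$ so that they exceed half this value when both arguments are within $\eta$ of $t_0$, and so that $t_0+\eta\le\tau$ and $S(t_0+\eta)>0$.

Take $B=2$. Pairs with $|v|\le\eta$ contribute nonnegatively to (A.5). Those with $\kappa\|h\|\le v\le\eta$ and $\min(\xi_1,\xi_2)\ge\tau$ straddle $t_0$ for a time $v$. During that time both are at risk with probability at least $S(t_0+\eta)^2$. Pairs with $|v|>\eta$ contribute at least $-\mathrm{pr}(|v|>\eta)$ to (A.4). Hence
$$c_3\|h\|\{\kappa-\mathrm{pr}(|v|>\eta)\}\le x+\mathrm{pr}(|v|>\eta).$$
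By R2 and the bound already proved, $\mathrm{pr}(|v|>\eta)\le c_4x$. Thus $\|h\|\le c_5x$ for small $x$, which proves (i).

Under the condition of (ii), the support of $\hat\beta$ contains $\mathcal A$. Since $|\widehat{\mathcal A}|\le s$, we obtain $\widehat{\mathcal A}=\mathcal A$.

**Part (iii), root-$n$ consistency.** When $\beta_0\in\mathcal C$ and $\widehat{\mathcal A}=\mathcal A$, the construction gives
$$\|\hat\beta-\beta_0\|\le2\|\tilde\beta(\mathcal A)-\beta_0\|+1/n.$$
It therefore suffices to treat the Gehan pilot on $\mathcal A$. Restrict all vectors to these coordinates. Write $e_i=e_i(\beta_0)$ and $v_{ij}=h^T(X_i-X_j)$. The change in the averaged Gehan loss from $\beta_0$ to $\beta_0+h$ is $h^TU_n$ plus the average over $i\ne j$ of
$$g_{ij}(h)=\Delta_i(e_j-e_i+v_{ij})_+-\Delta_i(e_j-e_i)_+-D_{ij}(\beta_0)v_{ij}.$$
Here $U_n$ is the average of $D_{ij}(\beta_0)(X_i-X_j)$. It has mean zero by (A.1), so $U_n=O_p(n^{-1/2})$. Convexity gives $g_{ij}\ge0$. Also $g_{ij}\ge\delta$ whenever
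$$0\le\epsilon_i-\epsilon_j<\delta,\qquad\epsilon_i\le\tau\le\min(\xi_i,\xi_j),\qquad v_{ij}\ge2\delta.$$

By R1 and compactness, the unit sphere is covered by finitely many sets $O$ for which the event
$$\Big\{\inf_{u\in O}u^T(X_i-X_j)\ge\kappa/2,\ \min(\xi_i,\xi_j)\ge\tau\Big\}$$
has probability at least $\kappa/2$. Let $\|h\|=Ln^{-1/2}$ and $\delta=\kappa\|h\|/4$. For each $O$, consider the proportion of pairs for which this event occurs together with $0\le\epsilon_i-\epsilon_j<\delta$ and $\epsilon_i\le\tau$. It is a U-statistic with mean $\mu_n\ge\kappa Q(\delta)/4$ and variance at most $2\mu_n/n$. Since $n\mu_n\to\infty$, it exceeds $\mu_n/2$ with probability tending to one.

On that event, the change in loss is at least $c_6\|h\|^2-\|h\|\|U_n\|$ on the whole sphere $\|h\|=Ln^{-1/2}$. For large $L$ this is positive with probability arbitrarily close to one. Convexity then places every minimizer inside the sphere.

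**Part (iii), equivalence with the oracle.** Fix $u$ supported on $\mathcal A$, and keep $F$ and the law of $(X,C)$ unchanged. Under R3 and $E\|X_{\mathcal A}\|^2<\infty$, the complete-data log-likelihood ratio
$$\sum_i\log\frac{f(\epsilon_i-n^{-1/2}u^TX_i)}{f(\epsilon_i)}$$
converges in law to $N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=E(u^TX)^2\int f'^2/f$. The laws under $\beta_0$ and $\beta_0+n^{-1/2}u$ are therefore mutually contiguous (van der Vaart, 1998, Theorem 7.2 and Example 6.5).

Lemma 2, applied at $\beta_0+n^{-1/2}u$, now shows that this point belongs to $\mathcal C$ with probability tending to one under $\beta_0$. The same holds simultaneously for all $u$ in a finite $\eta$-net of any fixed ball. Since $n^{1/2}\{\tilde\beta(\mathcal A)-\beta_0\}$ is tight,
$$\|\hat\beta-\tilde\beta(\mathcal A)\|\le\eta n^{-1/2}+n^{-1}$$
with probability tending to one. As $\eta>0$ is arbitrary, the proof is complete. ∎
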